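\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Voronoi Diagram of Planar Point Sets in General Position
by Deterministic Oblivious Networks of Size $O(n\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
A network is a circuit of arithmetic, comparison and selection gates
whose wiring, like that of a sorting network, depends only on the input
size. We show that for every fixed $\varepsilon>0$, the Voronoi diagram
of $n$ points in the plane and the convex hull of $n$ points in $\R^3$,
both in general position, can be computed by deterministic networks of
size $O(n\log n)$ and depth $O(\log^{1+\varepsilon}n)$. For real inputs
the size is optimal. Thus both problems have data-oblivious
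$O(n\log n)$-time algorithms, which was left open by Eppstein, Goodrich
and Tamassia in 2010. The same bounds hold for answering $n$ nearest
neighbor queries. For $O(\log n)$-bit coordinates we also obtain
Boolean circuits of size $O(n^{1+\varepsilon})$ and depth $O(\log n)$.
\end{abstract}

\section{Introduction}

An algorithm is \emph{data-oblivious} if the memory cells that it
accesses do not depend on its input. A deterministic algorithm of this
kind is a fixed circuit of constant-size operations on words, and we
call it a \emph{network}. The model is restrictive, since one cannot
even follow a pointer. In return, a network can be run on a Parallel
Random Access Machine (PRAM), in a message-passing system, or on data
that are hidden from the processors by a secure multiparty protocol. The classical example
is the sorting network of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}.
Its size $O(n\log n)$ shows that sorting does not need random access.

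As for geometric problems, Eppstein, Goodrich and Tamassia \cite{EGT}
gave data-oblivious $O(n\log n)$-time algorithms for planar convex
hulls, compressed quadtrees and all nearest neighbors. They left open
the Voronoi diagram and the three-dimensional convex hull. The best
earlier bound that we know for these two problems is $O(n\log^2n)$. It
is obtained by running an optimal sequential algorithm on an oblivious
RAM \cite{Opt}, which needs randomness and cryptographic assumptions.
The logarithmic overhead of oblivious RAM cannot be avoided \cite{LN}.

The known parallel algorithms also rely on data-dependent addressing.
Reif and Sen \cite{RS} compute the three-dimensional hull in
$O(\log n)$ time and $O(n\log n)$ work on a randomized PRAM.
Deterministically, Amato, Goodrich and Ramos \cite{AGR} achieve
$O(\log^2n)$ time with $O(n\log n)$ work, and Amato and Preparata
\cite{AP} achieve $O(\log n)$ time with $O(n^{1+\varepsilon})$ work.
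Recently, Jansson, Levcopoulos and Lingas \cite{JLL} gave a
deterministic congested clique protocol for the Voronoi diagram of a
weakly smooth point set. They cut the plane into squares and compute
the diagram in each square from the points near it. Smoothness
guarantees that these points suffice, and each point is needed only by
few squares at a time. They ask about arbitrary point sets. They also point out
that an $O(\log n)$-time PRAM algorithm such as that of \cite{AP} does
not by itself give Boolean circuits of logarithmic depth.

We show that a local approach of this kind works for all point sets in
general position, and that it can be wired in advance. For every fixed
$\varepsilon>0$ we construct deterministic networks of size
$O(n\log n)$ and depth $O(\log^{1+\varepsilon}n)$ for the convex hull
in $\R^3$, for the planar Voronoi diagram, and for a batch of $n$
nearest neighbor queries. For real inputs the size bound for the first
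two problems is optimal even without obliviousness \cite{PS}. The depth
is within a factor $\log^{\varepsilon}n$ of the trivial lower bound. A
variant gives Boolean circuits of size $O(n^{1+\varepsilon})$ and depth
$O(\log n)$ when the coordinates have $O(\log n)$ bits.

The overall plan is divide and conquer by sampling \cite{CS,RS}, and it
meets two obstacles. First, the points cannot search a data structure
built on the sample. We instead arrange the \emph{points} in equal
blocks so that every hyperplane cuts only a small fraction of the
blocks. Then one representative can act for almost every block. Such
blocks are obtained from samples, and samples from blocks, as in
Matou\v{s}ek's sequential construction \cite{Mat}. We give a version of
this recursion that moves points only by sorting. Second, the number and
sizes of the subproblems must be fixed beforehand, and a large constant
factor of duplication or padding at every level would ruin the size
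bound. We reduce this factor to $1+\delta$ with planar separators.
Separators were used to limit duplication by Dehne et al. \cite{DDDFK}
and, for shallow cuttings, by Ramos \cite{Ram} and by Chan and
Tsakalidis \cite{CT}. We need only pieces of constant size, and these
can be found in logarithmic depth.

Throughout, general position means that any four or fewer input points
in $\R^3$ are affinely independent. In the plane it means that no three
sites are collinear and no four are cocircular.

Section 2 defines the model and collects the facts that we use.
Section 3 builds networks for sampling points and for locating them
among hyperplanes. Section 4 applies them to convex hulls and Voronoi
diagrams. Final remarks follow.

\section{Preliminaries}

\begin{definition}
A \emph{word} is a real number or an $O(\log n)$-bit integer. A
\emph{network} is an acyclic circuit whose wires carry words. A gate
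has $O(1)$ inputs. It adds, subtracts or multiplies reals, returns the
sign of a real, performs a standard word-RAM operation on integers, or
selects one of two words according to a bit. The \emph{size} is the
number of gates, and the \emph{depth} is the length of a longest path.
\end{definition}

We do not restrict the fan-out. It can be reduced to two without
changing our bounds \cite{HKP}. Every real computed below is the value
of an integer polynomial of bounded degree in $O(1)$ input coordinates.
Hence, if the coordinates are $O(\log n)$-bit integers then so are all
words. A \emph{record} consists of $O(1)$ words. Lists have lengths
fixed in advance, and some of their slots may be empty.

\begin{fact}\cite{AKS}\label{f:aks}
A list of $m$ records can be sorted by a network of size $O(m\log m)$
and depth $O(\log m)$.
\end{fact}

By standard combinations of sorting and prefix sums, the same bounds
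hold for counting the records with each key, for making $O(m)$ lookups
in a table of $O(m)$ entries, for making prescribed numbers of copies of
records ($O(m)$ in total), and for moving records to prescribed distinct
slots. We refer to these operations as \emph{routing}.

Short keys can be sorted more cheaply. The following is the
deterministic oblivious PRAM algorithm of Lin and Shi, stated as a
network.

\begin{fact}\cite{LS}\label{f:short}
A list of $m$ records with $k$-bit integer keys can be sorted, not
necessarily stably, by a network of size $O(mk)$ and depth $O(\log m)$.
\end{fact}

An oriented triple of points in $\R^3$ spans a plane with an outer
normal. A point is \emph{beyond} the triple if it lies strictly on the
outer side of this plane. A \emph{facet} of a set $S$ is an oriented
triple from $S$ with no point of $S$ beyond it. In general position,
$S$ has at most $2|S|$ facets.

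\begin{fact}\cite{CS}\label{f:cs}
A set of at most $N$ points in general position in $\R^3$ has
$O(N(k+1)^2)$ oriented triples with at most $k$ of its points beyond
them.
\end{fact}

\begin{fact}\cite{LT}\label{f:lt}
From a planar graph with $M$ nodes one can remove $O(M/\sqrt s)$ nodes
so that every remaining component has at most $s$ nodes.
\end{fact}

We shall often process a small set of $M$ items by \emph{brute force}.
This means evaluating sign conditions of bounded degree on
$O(1)$-tuples of items, together with $O(1)$ rounds of summing, table
lookup, and choosing the first suitable one among $M^{O(1)}$ candidates.
Balanced trees of gates do this in size $M^{O(1)}$ and depth
$O(\log M)$.

In particular, for constant $k$, brute force can try all outcomes of $M$
$k$-wise independent uniform choices from sets whose sizes are powers of
two and $O(M)$. Polynomials of degree less than $k$ over a binary field
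give a sample space of size $O(M^k)$, which is built into the wiring. We
use the standard moment bound: if $X$ is a sum of $2k$-wise independent
indicators, $\mu\ge1$ and $E[X]\le\mu$, then
\begin{equation}\label{e:mom}
\Pr\bigl(|X-E[X]|\ge t\bigr)=O\bigl((\mu/t^2)^k\bigr).
\end{equation}

Let $d$ be a constant. The \emph{signs of $h\in\R^d$ on a list $A$} of
vectors are the signs, in $\{-,0,+\}$, of $\ip ha$ for $a\in A$. A vector
$g$ \emph{conforms} to $h$ on $A$ if for every $a\in A$ the sign of
$\ip ga$ is either zero or that of $\ip ha$. Extend $A$ by the standard
basis, and let $A^*$ be the list of the generalized cross products of all
$(d-1)$-tuples of the extended list, each taken with both signs. Thus
$|A^*|=O((|A|+d)^{d-1})$.

\begin{lemma}\label{l:cone}
Every $h\in\R^d$ is a combination, with positive coefficients, of at
most $d$ linearly independent vectors of $A^*$ that conform to $h$ on
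$A$. The sum of these vectors has the same signs on $A$ as $h$.
\end{lemma}
\begin{proof}
The vectors that conform to $h$ on the extended list form a polyhedral
cone containing $h$. The cone lies in an orthant, so it is generated by
its extreme rays. Each such ray is orthogonal to $d-1$ independent
vectors of the extended list, and hence is spanned by a vector of $A^*$.
Carath\'eodory's theorem gives the combination, which is empty if $h=0$.
For a fixed $a\in A$ no two of its terms have opposite signs on $a$.
Therefore replacing the coefficients by ones preserves the sign.
\qed
\end{proof}

\section{Approximations and labels}

In this section $P$ is an arbitrary list of $m$ points in $\R^d$, where
$m$ is a power of two. Repetitions and degeneracies are allowed. The
parameter $q$ is a positive integer with $q=O(\log n)$.

\begin{definition}
A \emph{wedge} is a set $\{p:\ip gp>0,\ \ip{g'}p>0\}$, where possibly
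$g=g'$. A sublist $A$ of $P$ is an \emph{$\alpha$-approximation} if for
every wedge, the fractions of $A$ and of $P$ lying in it differ by at
most $\alpha$.
\end{definition}

\begin{definition}
Let $H$ be a list of at most $2^q$ vectors. The \emph{$H$-label} of a
point $p$ is the index of the first tuple of at most $d$ vectors of
$H^*$ whose sum has the same signs on $H$ as $p$.
\end{definition}

By Lemma~\ref{l:cone}, the label exists. It has $O(q)$ bits, and two
points have equal labels exactly when they have the same signs on $H$.
Brute force labels one point in size $2^{O(q)}$ and depth $O(q)$.
Approximations can be found at the same cost per point by the
merge-and-reduce method with bounded independence, as in \cite{GR}. We
include the proof for networks.

\begin{lemma}\label{l:slow}
A $2^{-q}$-approximation of $P$ can be computed by a network of size
$m2^{O(q)}$ and depth $O(\log m)$. Its length is a fixed power of two
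between $\min(m,2^q)$ and $2^{O(q)}$.
\end{lemma}
\begin{proof}
Consider a group of $M=2^a$ points, with $a$ above a large constant. Cut
it into $2^{\lceil a/2\rceil}$ equal runs and pick one point from each,
$2k$-wise independently. By (\ref{e:mom}), the error for a fixed wedge
exceeds $M^{-1/5}$ with probability $O(M^{-k/10})$. By
Lemma~\ref{l:cone}, wedges cut out only $M^{O(1)}$ subsets of the group,
and brute force can list them. So for a suitable constant $k$, brute
force finds an $M^{-1/5}$-approximation. This \emph{reduction} has depth
$O(a)$ and size at most $2^{ca}$ per point, for a constant $c\ge1$.

Let $a_1=5q+c'$ for a large constant $c'$, and let
$a_{i+1}=a_i+\lfloor a_i/(8c)\rfloor$. In stage $i$, cut the current list
into groups of length $2^{a_i}$ and reduce each of them. The list
shrinks by a factor $2^{\lfloor a_i/2\rfloor}$, while the cost per point
grows by at most $2^{a_i/8}$. Hence the sizes of the stages decrease
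geometrically from $m2^{O(q)}$. When the list has length at most
$2^{a_i}$ at the start of stage $i$, switch to reducing it as a single
group, and continue until its length is at most $2^{a_1}$.

The exponents $a$ increase geometrically in the first phase and decrease
geometrically in the second. They lie between $a_1$ and $\log m$. Thus
the depths add up to $O(\log m)$, and the errors add up to
$O(2^{-a_1/5})\le2^{-q}$.
\qed
\end{proof}

We now reduce the cost per point of both tasks from $2^{O(q)}$ to
$O(q)$. The following step is used repeatedly. In it, $b\ge 1$ is an integer
constant such that there are at most $2^{(b-1)\lambda-1}$ possible
labels in Step 2.

\medskip
\noindent{\bf network} $SPLIT(B,\lambda)$\\
{\em Input}: A block $B$ of points whose length is a power of two, at
least $2^{b\lambda}$.\\
{\em Output}: A partition of $B$ into $2^{b\lambda}$ equal blocks, its
children.
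\begin{enumerate}
\item Compute a $2^{-\lambda}/(2d^2)$-approximation $A$ of $B$, of
length $2^{O(\lambda)}$.
\item Compute the $A^*$-label of every point of $B$.
\item Sort $B$ by the labels and cut it into $2^{b\lambda}$ equal
consecutive blocks.
\end{enumerate}

Call a child \emph{safe} for a vector $h$ if two conditions hold. First,
all its points have the same label. Second, $h$ is a positive
combination of at most $d$ linearly independent vectors of $A^*$, no two
of which have opposite signs on the points of the child.

\begin{lemma}\label{l:safe}
For every $h\in\R^d$, at most a $2^{-\lambda}$ fraction of the children
are unsafe. The sign of $\ip hp$ is the same for all points $p$ of a
safe child. Safety of a given child for a given $h$ can be tested in
size $2^{O(\lambda)}$ and depth $O(\lambda)$.
\end{lemma}
\begin{proof}
There are fewer children with mixed labels than there are labels, so
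they form at most a $2^{-\lambda}/2$ fraction. Take the combination for
$h$ given by Lemma~\ref{l:cone}. An unsafe child with a single label
lies in a wedge $\{p:\ip gp>0,\ \ip{g'}p<0\}$, where $g$ and $g'$ occur
in this combination. Both conform to $h$, so the wedge has no point of
$A$. Hence it holds at most a $2^{-\lambda}/(2d^2)$ fraction of $B$.
There are at most $d^2$ such wedges, which proves the first claim.

On a safe child the terms of the witnessing combination have constant
signs and do not cancel. This proves the second claim. For the third,
compare the first and last labels of the child, and try all tuples from
$A^*$ against its first point.
\qed
\end{proof}

\begin{lemma}\label{l:fast}
Fix $d$ and an integer $j\ge1$. Each of the following tasks has a
network of size $O(mq)+2^{O(q)}$ and depth $O(\log m+q^{1+1/j})$:
\begin{enumerate}
\item[(a)] compute a $2^{-q}$-approximation of $P$, with length as in
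Lemma~\ref{l:slow};
\item[(b)] given a list $H$ of at most $2^q$ vectors, compute the
$H$-labels of all points of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$. Put $\lambda=\lceil q^{1-1/j}\rceil$. We claim
that $SPLIT(B,\lambda)$ has size $O(|B|\lambda)+2^{O(\lambda)}$ and depth
$O(\log|B|+q)$. For Step 3 this is Fact~\ref{f:short}. If $j=1$ then
$\lambda=1$, and Steps 1 and 2 are done by Lemma~\ref{l:slow} and by
labelling each point by brute force. If $j>1$ we use the induction
hypothesis with parameter $O(\lambda)$, noting that
$\lambda^{1+1/(j-1)}=O(q)$.

Choose an integer constant $c\ge1$ such that both Lemma~\ref{l:slow}
with parameter $q+1$ and brute-force $H$-labelling cost at most $2^{cq}$
per point. Put $Q=(c+1)q+2$ and $t=\lceil Q/\lambda\rceil$. Cut $P$ into
\emph{windows} of length $W=2^{Cq}$, for a large integer constant $C$. If
$m<W$, the two expensive methods already have size $2^{O(q)}$, so assume
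$m\ge W$.

Apply $SPLIT$ to each window, then to its children, and so on for $t$
rounds. Each window yields a tree with $2^{b\lambda t}=2^{O(q)}$ leaf
blocks, and this number does not depend on $C$. We take $C$ so large
that the length of a leaf exceeds both $2^{cq}$ and the additive term
$2^{O(\lambda)}$ in the size of $SPLIT$. All rounds together then have
size $O(m\lambda t)=O(mq)$ and depth $O(tq)=O(q^{1+1/j})$.

Call a leaf \emph{exposed} to $h$ if it and all its ancestors below the
root are unsafe for $h$. By Lemma~\ref{l:safe}, at most a
$2^{-\lambda t}\le2^{-Q}$ fraction of the leaves of each window are
exposed to $h$. On every other leaf, $h$ has constant sign.

(a) Keep the first point of every leaf. A leaf exposed to neither of the
two vectors that define a wedge lies entirely inside it or entirely
outside it. So the kept points form an approximation with error at most
$2^{1-Q}\le2^{-q-1}$. Their number is between $2^q$ and $m2^{-cq}$. Apply
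Lemma~\ref{l:slow} to them with parameter $q+1$. This takes size $O(m)$
and depth $O(\log m)$.

(b) In each window, mark the leaves exposed to at least one vector of
$H$. This takes depth $O(q)$ and size $2^{O(q)}$ independent of $C$, so
we may assume that the size is at most $W$. The marked fraction is at most
$2^{q-Q}\le2^{-cq}$. Route all points of the marked leaves, and the first
point of every other leaf, to a list of length $2W2^{-cq}$. Label them by
brute force, in size $O(W)$. All points of an unmarked leaf have the
same signs on $H$, so they can copy the label of its first point.
Finally, restore the original order. The routing takes size $O(Wq)$ and
depth $O(q)$ per window.
\qed
\end{proof}

\section{The local approach}

Let $S\subset\R^3$ be in general position. It is given in a list of $n$
slots, some possibly empty, where $n$ is a power of two. To apply
Section~3, we represent a point $p$ by $(p,1)\in\R^4$ and an empty slot
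by the zero vector.

Fix $j$ and a small constant $\delta>0$, to be chosen in
Lemma~\ref{l:cost}. Let $r$ be the largest power of $2^8$ not exceeding
$n^{8\delta}$, and from now on let $m=n/r^{1/4}$. Instances of bounded
size are solved by brute force. So we assume that $n$ is large, and in
particular that $m\le n^{1-\delta}$.

We first choose a coarse polytope. For a facet $f$ of a subset of $S$,
let $K_f$ consist of the three vertices of $f$ and all points of $S$
beyond $f$. The next lemma derandomizes the moment bound of Clarkson and
Shor \cite{CS} by bounded independence, following \cite{Mul}.

\begin{lemma}\label{l:sample}
Suppose that $|S|>2n/\sqrt r$. Let $A$ be a $(1/r)$-approximation of the
list whose length $N$ is a power of two with $r\le N\le r^{O(1)}$. Brute
force on $A$ finds a set $R\subseteq S$ of at least four points that has
$O(r)$ facets and satisfies
$\sum_f|K_f|^2=O(n^2/r)$, where $f$ ranges over the facets of $R$.
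\end{lemma}
\begin{proof}
Put each point of $A$ into $R$ with probability $\pi=r/N$, $13$-wise
independently. The nonempty slots are those in the wedge $x_4>0$, so they
form at least a $1/\sqrt r$ fraction of $A$. Thus $E|R|\ge\sqrt r$, and
$|R|\ge4$ with probability at least $3/4$.

For an oriented triple $f$, let $k_f$ count the points of $A$ beyond it.
After conditioning on the vertices of $f$ being chosen, the other
choices are $10$-wise independent. By (\ref{e:mom}), $f$ is a facet of
$R$ with probability $O(\pi^3(1+\pi k_f)^{-5})$. By Fact~\ref{f:cs},
there are $O(N4^i/\pi^2)$ triples with $2^i\le1+\pi k_f<2^{i+1}$.
Therefore
\[
E\Bigl[\sum_{f\text{ facet of }R}(1+\pi k_f)^2\Bigr]
=\sum_{i\ge0}O\bigl(N4^i\pi^{-2}\cdot\pi^32^{-3i}\bigr)=O(r).
\]
By Markov's inequality, some outcome has $|R|\ge4$ and makes this sum
$O(r)$. Brute force finds it. Every facet contributes at least one to the
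sum, and
$|K_f|\le3+nk_f/N+n/r=O((n/r)(1+\pi k_f))$.
\qed
\end{proof}

The proof of the next lemma combines the isolated neighborhoods of
\cite{HKNO} with Luby's pairwise independent marking \cite{Luby}.

\begin{lemma}\label{l:sep}
For every fixed $\eta>0$ there is a constant $s$ with the following
property. Given a planar graph with $M$ nodes and degree at most $9$, a
network of depth $O(\log M)$ finds a set $X$ of at most $\eta M$ nodes
whose removal leaves components of at most $s$ nodes. The network has
size $O(M^c)$, where the exponent $c$ does not depend on $\eta$.
\end{lemma}
\begin{proof}
We work in rounds. Let the current graph have $M'$ nodes. Call a
connected set $Y$ of at most $s$ nodes \emph{isolated} if it has at most
$\eta|Y|/2$ neighbors outside itself. The components given by
Fact~\ref{f:lt} have $O(M'/\sqrt s)$ outgoing edges in total. So those
that are not isolated contain $O(M'/(\eta\sqrt s))$ nodes. For large $s$
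it follows that there are at least $M'/(2s)$ isolated sets.

Two isolated sets \emph{clash} if they intersect or are joined by an
edge. Each clashes with at most $D$ others, for a constant power of two
$D$. Mark the isolated sets pairwise independently with probability
$1/(2D)$, and select the marked sets that clash with no other marked set.
Each set is selected with probability at least $1/(4D)$. Hence some
outcome selects at least $M'/(8Ds)$ sets. Take such an outcome, put the
neighbors of the selected sets into $X$, and delete the sets together
with these neighbors.

After $O(1)$ rounds at most $\eta M/2$ nodes remain, and we add them to
$X$. The selected sets are disjoint, so their neighbors contribute at
most $\eta M/2$ further nodes. The components left by $X$ are the selected
sets. There are $O(M)$ connected sets of at most $s$ nodes, and they are
listed by $O(1)$ rounds of neighbor lookups. A round has $O(M^2)$
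outcomes to try. Thus $\eta$ affects only constant factors.
\qed
\end{proof}

Let $u_f$ be the outer normal of a facet $f$ of $R$. The normals of the
facets around a vertex $v$ of the hull of $R$ are the extreme rays of the
normal cone of $v$. These cones subdivide the sphere of directions into
convex polygons, three of which meet at each $u_f$. Triangulate every
polygon in zigzag fashion, so that each of its corners receives at most
two diagonals. The result is a triangulation $\Gamma$ of the sphere. Its
nodes are the facets of $R$, and its degree is at most $9$. Brute force
constructs $\Gamma$: after fixing one facet $f_0$ at $v$, the others are
ordered by the signs of $\det(u_{f_0},u_f,u_{f'})$.

\medskip
\noindent{\bf network} $HULL(S)$\\
{\em Input}: A set $S\subset\R^3$ in general position, held in $n$ slots.\\
{\em Output}: The facets of $S$, each listed once, held in $2n$ slots.
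\begin{enumerate}
\item Compute a $(1/r)$-approximation, the set $R$ of
Lemma~\ref{l:sample}, and $\Gamma$.
\item Apply Lemma~\ref{l:sep} to $\Gamma$, and divide the triangles into
\emph{regions}. For each component of $\Gamma-X$, the triangles with a
corner in it form a region. Each triangle with all corners in $X$ is a
region by itself. The \emph{list} $L_G$ of a region $G$ is the union of
$K_f$ over the corners $f$ of its triangles. A direction \emph{belongs}
to the region of the first closed triangle that contains it.

If $|S|\le2n/\sqrt r$, discard all this and use a single region. Its
list is $S$, and all directions belong to it.
\item Label the points of $S$ with respect to the planes of the facets
of $R$. Count the points with each label, and compute all $|L_G|$ from
these counts.
\item Assign each region to one of $\lfloor(1+\delta)n/m\rfloor$
\emph{bins} so that the lists assigned to a bin have total length at
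most $m$. Route the union of these lists to the $m$ slots of the bin.
\item Apply $HULL$ to all bins in parallel.
\item Label the outer normals of the returned triples with respect to
the vectors $u_f\times u_{f'}$, where $ff'$ ranges over the edges of
$\Gamma$. The label determines the region to which the normal belongs.
Keep a triple if that region is assigned to the bin that returned it.
Route the kept triples to the output.
\end{enumerate}

\begin{lemma}\label{l:lists}
If $\eta$ is small enough in terms of $\delta$, then
$|L_G|=O(n/\sqrt r)$ for every region $G$, and
$\sum_G|L_G|\le|S|+\delta n/2$. Moreover, the assignment in Step 4 exists
and can be computed by prefix sums.
\end{lemma}
\begin{proof}
The two bounds are immediate if $|S|\le2n/\sqrt r$. Otherwise, a region
has $O(1)$ corners, and Lemma~\ref{l:sample} gives
$|K_f|=O(n/\sqrt r)$. This proves the first bound.

For $p\in S$, let $V(p)=\{f:p\in K_f\}$. These are the facets whose closed
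outer halfspaces contain $p$. In a polar polytope of the hull of $R$, they
are the vertices at which a linear function is at least one. Each such
vertex is joined by a monotone path to the face on which the function is
largest. Hence $V(p)$ is empty or connected in $\Gamma$.

If $V(p)$ avoids $X$, it lies in one component of $\Gamma-X$, and $p$ is
in at most one list. Suppose that $V(p)$ meets $X$, and let $p\in L_G$. We
claim that $G$ has a triangle with a corner in $V(p)\cap X$. Some corner
$f$ of $G$ is in $V(p)$. If $f\notin X$, follow a path in $V(p)$ from $f$
up to its first node in $X$. The triangles at the last edge of this path
belong to $G$, which proves the claim. So $p$ is in at most
$9|V(p)\cap X|$ lists. By the Cauchy--Schwarz inequality,
\[
\sum_G|L_G|\le|S|+9\sum_{f\in X}|K_f|
\le|S|+9\Bigl(|X|\sum_f|K_f|^2\Bigr)^{1/2}
=|S|+O(\sqrt\eta\,n).
\]
The hidden constant does not depend on $\eta$, and the second bound
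follows.

Let $\ell=O(n/\sqrt r)=o(m)$ be a fixed upper bound on the length of a
list. If the lists preceding $L_G$ have total length $x$, assign $G$ to
bin $\lfloor x/(m-\ell)\rfloor$. Each bin gets total length at most $m$.
The number of bins used is at most $(1+\delta/2)n/(m-\ell)+1$, which is at
most $(1+\delta)n/m$ for large $n$.
\qed
\end{proof}

\begin{lemma}\label{l:correct}
If a direction $u$ belongs to a region $G$, then $L_G$ contains every
point of $S$ that maximizes $\ip up$. Consequently, $HULL(S)$ is correct.
\end{lemma}
\begin{proof}
The first claim is trivial if $|S|\le2n/\sqrt r$. Otherwise, $u$ is a
nonzero nonnegative combination of $u_{f_1},u_{f_2},u_{f_3}$ for a
triangle $f_1f_2f_3$ of $G$. These three facets share a vertex $v\in R$.
A maximizer $p$ satisfies $\ip u{p-v}\ge0$. Hence
$\ip{u_{f_i}}{p-v}\ge0$ for some $i$, and by general position
$p\in K_{f_i}\subseteq L_G$.

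Assume inductively that Step 5 is correct. The three vertices of a facet
of $S$ maximize its outer normal. So they lie in the bin of the region to
which this normal belongs. The facet is returned by that bin, and only
that copy is kept. Conversely, the vertices of a kept triple maximize
its normal over their bin. The bin contains a maximizer over all of $S$,
so the triple is a facet of $S$.
\qed
\end{proof}

\begin{lemma}\label{l:cost}
If $\delta$ is small enough in terms of $j$, then $HULL$ has size
$O(n\log n)$ and depth $O(\log^{1+1/j}n)$.
\end{lemma}
\begin{proof}
Outside Step 5 there are three kinds of operations.

First, Lemma~\ref{l:fast} is applied in Steps 1, 3 and 6, each time with
$q=\log r+O(1)$ and to a list of at most $4n$ slots.

Second, brute force is applied $O(1)$ times to $r^{O(1)}$ items. Besides
$R$, $\Gamma$, the regions and their bins, it prepares two tables. For
each label of Step 3, the first table gives the number of bins that need
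the points with this label, and lists these bins. For each label of
Step 6, the second table gives the bin of its region.

Third, there are $O(1)$ routing operations on $O(n)$ records. They count
the labels, look them up in the tables, copy the points, fill the bins
and collect the output.

All terms $r^{O(1)}$, including the additive term of Lemma~\ref{l:fast},
have exponents that depend only on $j$. We choose $\delta$ so that these
terms are $O(n)$, and then choose $\eta$ as in Lemma~\ref{l:lists}. The
size $T(n)$ and the depth $D(n)$ now satisfy
\[
\frac{T(n)}n\le(1+\delta)\frac{T(m)}m+O(\log n),\qquad
D(n)\le D(m)+O(\log^{1+1/j}n),
\]
where $\log m\le(1-\delta)\log n$. Level $i$ of the recursion therefore
contributes $O((1-\delta^2)^i\,n\log n)$ to the size and
$O((1-\delta)^i\log^{1+1/j}n)$ to the depth. Both series are geometric.
\qed
\end{proof}

Taking $j=\lceil1/\varepsilon\rceil$ in Lemmata~\ref{l:correct} and
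\ref{l:cost}, we obtain the main result.

\begin{theorem}\label{t:hull}
For every fixed $\varepsilon>0$, the facets of the convex hull of $n$
points in general position in $\R^3$ can be computed by a deterministic
network of size $O(n\log n)$ and depth $O(\log^{1+\varepsilon}n)$.
\end{theorem}

We represent a Voronoi vertex by the three sites that define it. A
Voronoi edge is represented by its two sites and its one or two end
vertices.

\begin{theorem}\label{t:vor}
For every fixed $\varepsilon>0$, the Delaunay triangulation and the
Voronoi diagram of $n$ points in general position in the plane can be
computed by a deterministic network of size $O(n\log n)$ and depth
$O(\log^{1+\varepsilon}n)$.
\end{theorem}
\begin{proof}
Lift each site $(x,y)$ to $(x,y,x^2+y^2)$. The lifted points are in
general position. The facets whose outer normals point downwards are the
Delaunay triangles, that is, the Voronoi vertices \cite{PS}. Make one
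record for each side of each triangle and sort the records by the indices
of the two sites. This brings together the end vertices of every Voronoi
edge.
\qed
\end{proof}

A network cannot search the finished diagram in the usual way. However,
queries can travel through the recursion together with the sites.

\begin{theorem}\label{t:nn}
For every fixed $\varepsilon>0$, given $n$ sites in general position and
$n$ arbitrary query points in the plane, a deterministic network of size
$O(n\log n)$ and depth $O(\log^{1+\varepsilon}n)$ finds a nearest site
for every query.
\end{theorem}
\begin{proof}
A site is nearest to $(x,y)$ exactly when its lift is a maximizer for the
direction $(2x,2y,-1)$. We let the slots of $HULL$ hold both points and
query directions, and now write $n$ for the total number of slots. In
Steps 1--3 the queries count as empty slots. We then find the region of
every query as in Step 6, and number the queries of each region by
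routing.

Put $\mu=n/r^{3/8}$. Replace a region $G$ with $k$ queries by
$\lceil k/\mu\rceil$ \emph{jobs}, each consisting of $L_G$ and at most
$\mu$ of these queries. There are $O(r)$ jobs, each of length $o(m)$. By
Lemma~\ref{l:lists}, their total length is at most
\[
n+\delta n/2+(n/\mu)\cdot O(n/\sqrt r)=(1+\delta/2+o(1))n.
\]
So they can be packed into the same number of bins as before. By
Lemma~\ref{l:correct}, the bin of a query contains its maximizers. We
recurse on the bins and route the answers back. The recurrences of
Lemma~\ref{l:cost} are unchanged.
\qed
\end{proof}

Finally, consider Boolean circuits of bounded fan-in. Logarithmic depth
with polynomial size is easy to obtain by testing all quadruples of
points. Our construction makes the size almost linear. This gives a
circuit counterpart of the PRAM bound of \cite{AP}, and closes the gap
noted in \cite{JLL} for these problems.

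\begin{theorem}\label{t:bool}
For every fixed $\varepsilon>0$, the problems of Theorems~\ref{t:hull} and
\ref{t:vor}, for points in general position with $O(\log n)$-bit integer
coordinates, have Boolean circuits of bounded fan-in, size
$O(n^{1+\varepsilon})$ and depth $O(\log n)$.
\end{theorem}
\begin{proof}
In $HULL$, replace Lemma~\ref{l:fast} by Lemma~\ref{l:slow} and
brute-force labelling. Choose $\delta$ so small that on a subproblem with
$\nu$ slots these cost $O(\nu^{\varepsilon/2})$ per slot. There are
$O(\log\log n)$ levels, each with $n\log^{O(1)}n$ slots in total. A word
gate needs $\log^{O(1)}n$ Boolean gates. This gives the size bound.

For the depth, consider a subproblem with $\nu$ slots. A sign condition
has Boolean depth $O(\log\log n)$. With carry-save addition, brute force on
$M$ items has depth $O(\log M+\log\log n)$. Lemma~\ref{l:slow} has
$O(\log\log n)$ stages, and so takes depth $O(\log\nu+(\log\log n)^2)$.

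All routing uses keys and counters of $O(\log\nu)$ bits. We feed the keys
through the sorting network with the most significant bit first. A
comparator then needs constant additional depth per bit, and the whole
sort has depth $O(\log\nu)$. The rest of each record follows through
selectors controlled by the outcomes of the comparisons. Prefix sums in
carry-save form also have depth $O(\log\nu)$. Summing over the levels gives
$O(\log n+(\log\log n)^3)=O(\log n)$.
\qed
\end{proof}

\section{Final remarks}

Once its wiring is known, a network can be evaluated layer by layer in
other models. On an EREW PRAM, Theorems~\ref{t:hull}--\ref{t:nn} give
deterministic $O(\log^{1+\varepsilon}n)$ time with $O(n\log n)$ work. On
the congested clique with $n$ nodes and $n^2$ points with
$O(\log n)$-bit coordinates, a layer of $g$ gates of bounded fan-out takes
$O(1+g/n^2)$ rounds by Lenzen's routing \cite{Len}. So in general
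position the smoothness condition of \cite{JLL} can be dropped at the
price of a factor $\log^\varepsilon n$ in rounds, without using the
unlimited local computation of that model.

Our constants are very large. They include those of \cite{AKS,LS}, and
they grow as $\varepsilon$ decreases.

We have not obtained size $O(n\log n)$ and depth $O(\log n)$ at the same
time, as is possible for sorting. Every part of $HULL$ other than
Lemma~\ref{l:fast} already meets both bounds. It would therefore suffice to
reduce the depth in that lemma to $O(\log m+q)$ while keeping its size.

\small
\begin{thebibliography}{99}

\bibitem{AKS} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. Sorting in
$c\log n$ parallel steps. \emph{Combinatorica} 3, 1983.

\bibitem{AGR} N.~M. Amato, M.~T. Goodrich, and E.~A. Ramos. Parallel
algorithms for higher-dimensional convex hulls. \emph{Proc. FOCS}, 1994.

\bibitem{AP} N.~M. Amato and F.~P. Preparata. A time-optimal parallel
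algorithm for three-dimensional convex hulls. \emph{Algorithmica} 14, 1995.

\bibitem{Opt} G.~Asharov, I.~Komargodski, W.-K. Lin, K.~Nayak,
E.~Peserico, and E.~Shi. OptORAMa: optimal oblivious RAM.
\emph{Proc. EUROCRYPT}, 2020.

\bibitem{CT} T.~M. Chan and K.~Tsakalidis. Optimal deterministic
algorithms for 2-d and 3-d shallow cuttings.
\emph{Discrete Comput. Geom.} 56, 2016.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random
sampling in computational geometry, II.
\emph{Discrete Comput. Geom.} 4, 1989.

\bibitem{DDDFK} F.~Dehne, X.~Deng, P.~Dymond, A.~Fabri, and A.~A. Khokhar.
A randomized parallel three-dimensional convex hull algorithm for
coarse-grained multicomputers. \emph{Theory Comput. Syst.} 30, 1997.

\bibitem{EGT} D.~Eppstein, M.~T. Goodrich, and R.~Tamassia.
Privacy-preserving data-oblivious geometric algorithms for geographic
data. \emph{Proc. ACM SIGSPATIAL GIS}, 2010. arXiv:1009.1904.

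\bibitem{GR} M.~T. Goodrich and E.~A. Ramos. Bounded-independence
derandomization of geometric partitioning with applications to parallel
fixed-dimensional linear programming.
\emph{Discrete Comput. Geom.} 18, 1997.

\bibitem{HKNO} A.~Hassidim, J.~A. Kelner, H.~N. Nguyen, and K.~Onak. Local
graph partitions for approximation and testing. \emph{Proc. FOCS}, 2009.

\bibitem{HKP} H.~J. Hoover, M.~M. Klawe, and N.~Pippenger. Bounding
fan-out in logical networks. \emph{J. ACM} 31, 1984.

\bibitem{JLL} J.~Jansson, C.~Levcopoulos, and A.~Lingas. The Voronoi
diagram of weakly smooth planar point sets in $O(\log n)$ deterministic
rounds on the congested clique. arXiv:2404.06068, 2024.

\bibitem{LN} K.~G. Larsen and J.~B. Nielsen. Yes, there is an oblivious
RAM lower bound! \emph{Proc. CRYPTO}, 2018.

\bibitem{Len} C.~Lenzen. Optimal deterministic routing and sorting on the
congested clique. \emph{Proc. PODC}, 2013.

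\bibitem{LS} W.-K. Lin and E.~Shi. Optimal sorting circuits for short
keys. \emph{Proc. SODA}, 2022.

\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. Applications of a planar
separator theorem. \emph{SIAM J. Comput.} 9, 1980.

\bibitem{Luby} M.~Luby. A simple parallel algorithm for the maximal
independent set problem. \emph{SIAM J. Comput.} 15, 1986.

\bibitem{Mat} J.~Matou\v{s}ek. Efficient partition trees.
\emph{Discrete Comput. Geom.} 8, 1992.

\bibitem{Mul} K.~Mulmuley. Randomized geometric algorithms and
pseudorandom generators. \emph{Algorithmica} 16, 1996.

\bibitem{PS} F.~P. Preparata and M.~I. Shamos. \emph{Computational
Geometry: An Introduction}. Springer, 1985.

\bibitem{Ram} E.~A. Ramos. On range reporting, ray shooting and $k$-level
construction. \emph{Proc. SoCG}, 1999.

\bibitem{RS} J.~H. Reif and S.~Sen. Optimal parallel randomized algorithms
for three-dimensional convex hulls and related problems.
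\emph{SIAM J. Comput.} 21, 1992.

\end{thebibliography}
\end{document}
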